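# Higher-order error bounds for the difference of two functions from descent on a thin set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Huang and Xia derives a higher-order error bound for $g-h$ from a descent inequality imposed at every nearby point outside the solution set. We show that descent is needed only on a thin set $G$, provided that, wherever descent fails, the Laplacian along a fixed $n$-dimensional subspace ($n\ge2$) satisfies a scale-invariant upper bound. The result holds in Banach spaces and allows local minimizers outside the solution set. In $\mathbb R^n$ we determine exactly which closed sets $G$ suffice under this proviso. The answer is a density condition for Lipschitz harmonic capacity.

**MSC:** 49J52; 90C31; 31B15

**Keywords:** Error bound; Difference function; Strong slope; Lipschitz harmonic capacity

## 1 Introduction

Consider a real Banach space $X$, a closed set $\Omega\subset X$, a lower semicontinuous function $g:X\to\mathbb R\cup\{+\infty\}$, and a continuous function $h:X\to\mathbb R$. Put $f=g-h$ on $\Omega$ and $f=+\infty$ elsewhere. Suppose that
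$$S=\{x\in\Omega\mid g(x)-h(x)\le0\}$$
is nonempty, and write $d(x)=d(x,S)$. A local error bound of order $q$ at $\bar x\in S$ is an inequality $c\,d(x)^q\le[f(x)]_+$, with $c>0$, valid near $\bar x$. Throughout, $\lambda>0$ and $q=(1+\lambda)/\lambda$.

Huang and Xia [1, Theorem 3.1] obtain such a bound on $B(\bar x,2\delta/3)$ for convex $\Omega$. They assume that every $x\in\Omega\cap B(\bar x,\delta)\setminus S$ has a unit tangent direction $u$ whose lower Dini derivatives satisfy
$$\underline g'(x;u)+\tau d(x)^{1/\lambda}\le\underline h'(x;u).\tag{1.1}$$
(Their argument needs $u$ to be a feasible direction; see Remark 3.1.)

Corvellec and Motreanu [2] and Azé and Corvellec [3] proved sharp estimates of this type for the strong slope in complete metric spaces. Kruger, López, Yang, and Zhu [4] and Cuong and Kruger [5] test the slope only where $f$ is small compared with the distance to $S$. Wu and Ye [6] and He and Sun [7] allow negative curvature to replace first-order descent. All these criteria ask for a definite decrease of $f$ at every point where the error bound might fail.

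We ask how small the set of points with a definite decrease can be. Some information is necessary at the other points. We use an upper bound of the form
$$\Delta f\le K\big(f/d^2+|\nabla f|/d\big),\tag{1.2}$$
understood through test functions on an $n$-dimensional subspace and imposed only where descent fails. The constant $K$ is arbitrary. Thus (1.2) requires no decrease of $f$, and it is compatible with strict local minimizers. Under this hypothesis we prove the following.

- In a Banach space, descent on a closed set $G$ gives $f(x)\ge c\tau\,\theta_G(x)\,d(x)^q$ on $B(\bar x,2\delta/3)\setminus S$, where $\theta_G$ is a normalized Lipschitz harmonic capacity (Theorem 3.1). The case $G=X$ recovers the theorem of [1] for feasible directions, with a different constant.
- In $\mathbb R^n$, for each closed $S$, a capacity density condition is necessary and sufficient for descent on $G$ to guarantee an error bound of order $q$ (Theorem 3.3).

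For an isolated solution in the plane, for example, descent on one ray is enough, whereas descent on a purely unrectifiable set of finite length is not. The necessity proof rests on a comparison between Lipschitz harmonic capacity and its subharmonic analogue (Theorem 3.2), for which we know no reference.

Several tools are borrowed. Barriers and Perron's method are standard in viscosity theory [8], and Savin [9] studied ellipticity assumed only for small derivatives. Lipschitz harmonic capacity and the Vitushkin-type localization used here go back to Paramonov [10]. The covering argument in Theorem 3.2 is modeled on Tolsa's [11], and we rely on the capacity theorem of Tolsa and Volberg [11, 12].

Section 2 collects notation and the facts we quote. Section 3 gives the sufficient condition, its converse, and an example.

## 2 Preliminaries

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, and $|\cdot|$ for the Euclidean norm. For a compact set $A\subset\mathbb R^n$, $A_\varepsilon$ is its closed $\varepsilon$-neighborhood. If $f(y)<\infty$, the strong slope of $f$ at $y$ is
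$$|\nabla f|(y)=\limsup_{z\to y}\frac{[f(y)-f(z)]_+}{\|y-z\|}.$$

Fix $n\ge2$ and bounded linear maps $J:\mathbb R^n\to X$ and $P:X\to\mathbb R^n$ with $PJ=I$ and $\|J\|\le1$. Such maps exist whenever $\dim X\ge n$. Put $Y=\ker P$. When $X=\mathbb R^n$, we take $J=P=I$.

A *lower test function* at $y\in\operatorname{dom}f$ is a function $\psi$, of class $C^2$ near $0\in\mathbb R^n$, such that $e\mapsto f(y+Je)-\psi(e)$ has a local minimum at $0$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$. Let $\Gamma$ be the fundamental solution of $-\Delta$ in $\mathbb R^n$. For a real distribution $T$ with compact support, put $RT=\nabla\Gamma*T$. The *Lipschitz harmonic capacity* of a compact set $A$ is
$$\kappa(A)=\sup\{\langle T,1\rangle\mid \operatorname{supp}T\subset A,\ \|RT\|_\infty\le1\}.$$
It is monotone, translation invariant, and homogeneous of degree $n-1$. Balls have positive capacity, points have capacity zero, and $\kappa(A_\varepsilon)\to\kappa(A)$ as $\varepsilon\to0$; see [10, 13].

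For a finite signed measure $\sigma$, let
$$R_\varepsilon\sigma(x)=\int_{|x-y|>\varepsilon}\nabla\Gamma(x-y)\,d\sigma(y),\qquad R_*\sigma=\sup_{\varepsilon>0}|R_\varepsilon\sigma|.$$

**Fact A** ([11, 12]). *For compact $A$, $\kappa(A)$ is comparable to the supremum of $\mu(A)$ over either of the following classes of positive measures on $A$:*

1. *those with $\|R\mu\|_\infty\le1$;*
2. *those with $\mu(B(x,r))\le r^{n-1}$ for all $x,r$, and such that all the operators $\varphi\mapsto R_\varepsilon(\varphi\mu)$ have norm at most $1$ on $L^2(\mu)$.*

*Consequently, $\kappa$ is semiadditive: $\kappa(\bigcup_iA_i)\le C\sum_i\kappa(A_i)$ for finite families of compact sets.*

**Fact B** ([14]; see also [15, Chap. 2]). *If $\mu$ belongs to the second class, then $\mu\{R_*\sigma>t\}\le C\|\sigma\|/t$ for every finite signed measure $\sigma$ and every $t>0$.*

**Fact C** ([16, 17]). *If $A$ is compact and $\mathcal H^{n-1}(A)<\infty$, then $\kappa(A)=0$ if and only if $A$ is purely $(n-1)$-unrectifiable.*

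We need two standard lemmas. A function $\chi\ge0$ is *adapted* to a ball $B$ of radius $r$ if it is smooth, is supported in the interior of $B$, and satisfies $\chi+r|\nabla\chi|+r^2|\nabla^2\chi|\le C$.

**Lemma 2.1.** *Let $\chi$ be adapted to a ball $B$ of radius $r$, and let $T=\Delta u$ in $B$, where $u$ is $1$-Lipschitz. Then*
$$\|R(\chi T)\|_\infty\le C,\qquad|\langle T,\chi\rangle|\le Cr^{n-1}.$$
*In particular, this holds if $T$ has compact support and $\|RT\|_\infty\le1$.*

*Proof.* We may assume that $u$ vanishes at the center of $B$. We have $\chi\Delta u=\Delta(\chi u)-v$, where $v=2\nabla\chi\cdot\nabla u+u\Delta\chi$ is supported in $B$ and bounded by $C/r$. Hence $R(\chi T)=-\nabla(\chi u)-Rv$ and $\langle T,\chi\rangle=-\int v$, which give both estimates. For the last assertion take $u=-\Gamma*T$. ∎

For $\sigma\in C_c^\infty(\mathbb R^n;\mathbb R^m)$ with $m\le n$, put $|R\sigma|=\sum_i|R\sigma_i|$ and
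$$\mathcal M\sigma(x)=\sup_{r>0}\Big(\frac1{|B(x,r)|}\int_{B(x,r)}|R\sigma|+r^{1-n}\int_{B(x,r)}|\sigma|\Big).$$
The expression in parentheses is Lipschitz in $x$, uniformly in $r$. So $\mathcal M\sigma$ is continuous. It also dominates $|R\sigma|$ and tends to zero at infinity.

**Lemma 2.2.** *For $t>0$, the compact set $\{\mathcal M\sigma\ge t\}$ has capacity at most $C\|\sigma\|_1/t$.*

*Proof.* Let $M\sigma(x)=\sup_r r^{1-n}\int_{B(x,r)}|\sigma|$. Split $\sigma$ into its parts inside and outside $B(x,2r)$. The transform of the inner part has mean modulus at most $CM\sigma(x)$ on $B(x,r)$. On the same ball, the transform of the outer part differs from $R_{2r}\sigma(x)$ by at most $CM\sigma(x)$. Thus
$$\mathcal M\sigma\le C\Big(M\sigma+\sum_iR_*\sigma_i\Big).$$
Let $\mu$ belong to the second class in Fact A. The Vitali covering lemma gives $\mu\{M\sigma>t\}\le C\|\sigma\|_1/t$. Together with Fact B, this gives $\mu\{\mathcal M\sigma\ge t\}\le C\|\sigma\|_1/t$. Now apply Fact A. ∎

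## 3 Main results

Let $G\subset X$ be closed, $\bar x\in S$, $\tau,\delta>0$, and $K\ge0$. Our hypothesis is the following.

**(H)** Every $y\in B(\bar x,\delta)$ with $0<f(y)<\infty$ satisfies at least one of these conditions:

- the descent inequality
$$|\nabla f|(y)\ge\tau d(y)^{1/\lambda};\tag{3.1}$$
- $y\notin G$, and every lower test function $\psi$ at $y$ with $|\nabla\psi(0)|<\tau d(y)^{1/\lambda}$ satisfies
$$\Delta\psi(0)\le K\Big(\frac{f(y)}{d(y)^2}+\frac{|\nabla\psi(0)|}{d(y)}\Big).\tag{3.2}$$

If $e\mapsto f(y+Je)$ is twice differentiable at $0$, it is enough to check (3.2) with this function in place of $\psi$.

For $x\notin S$, define the compact set
$$G_x=\Big\{e\in\mathbb R^n\ \Big|\ |e|\le\tfrac{d(x)}8,\ \ x+Je+w\in G\text{ for all }w\in Y\text{ with }\|w\|\le\tfrac{d(x)}8\Big\}$$
and put $\theta_G(x)=\kappa(G_x)/d(x)^{n-1}$. When $X=\mathbb R^n$, this is simply
$$\theta_G(x)=\frac{\kappa\big(G\cap B[x,d(x)/8]\big)}{d(x)^{n-1}}.$$

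We begin with the sufficient condition.

**Theorem 3.1.** *Suppose that (H) holds. There is $c=c(n,K,\lambda,\|P\|)>0$ such that*
$$c\,\tau\,\theta_G(x)\,d(x,S)^{\frac{1+\lambda}\lambda}\le[g(x)-h(x)]_+,\qquad\forall x\in\Omega\cap B\big(\bar x,\tfrac23\delta\big)\setminus S.$$
*In particular, $f$ has a local error bound of order $(1+\lambda)/\lambda$ at $\bar x$ if $\theta_G$ is bounded away from zero near $\bar x$.*

The proof uses an estimate on a single ball.

**Lemma 3.1.** *Let $a,r>0$, let $f$ be lower semicontinuous and nonnegative on $B[x,2r]$, and let $A\subset\{e\in\mathbb R^n\mid|e|\le r/2\}$ be compact. Call $y\in B(x,2r)$* low *if $f(y)<ar$ and $|\nabla f|(y)<a$. Suppose that*

(i) *no point $x+Je+w$ with $e\in A$, $w\in Y$, and $\|w\|\le r/2$ is low;*

(ii) *at each low point $y$, every lower test function $\psi$ with $|\nabla\psi(0)|<a$ satisfies $\Delta\psi(0)\le K(f(y)/r^2+|\nabla\psi(0)|/r)$.*

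*Then $f(x+Je)\ge c\,a\,r^{2-n}\kappa(A)$ for $|e|\le r/4$, where $c=c(n,K,\|P\|)>0$.*

*Proof.* Replacing $f$ by $f(x+r\,\cdot)/(ar)$, we may assume that $x=0$ and $a=r=1$. By Fact A there is a positive measure $\mu$ on $A$ with $\|R\mu\|_\infty\le1$ and $\mu(A)\ge c\kappa(A)$. Lemma 2.1 gives
$$\mu(B(e,s))\le Cs^{n-1}\qquad(e\in\mathbb R^n,\ s>0).\tag{3.3}$$

Let $N=2K+3$ and
$$k(e)=\int_{|e|}^\infty s^{1-n}[1-s]_+^N\,ds.$$
This kernel is $C^2$ off the origin and vanishes for $|e|\ge1$. For $0<\rho=|e|<1$,
$$0<k\le|\nabla k|=\rho^{1-n}(1-\rho)^N,\qquad\Delta k=N\rho^{1-n}(1-\rho)^{N-1}.$$
Therefore $\Delta k\ge(K+1)(k+|\nabla k|)$ off the origin.

If $\omega$ is the area of the unit sphere, then $|\nabla k(e)-\omega\nabla\Gamma(e)|\le N|e|^{2-n}$. By (3.3) and $\|R\mu\|_\infty\le1$, the function $k*\mu$ is continuous and its gradient is bounded by $C(n,K)$.

Put $\ell=1/(8\|P\|)$, and note that $\|P\|\ge1$. Choose $c_0=c_0(n,K,\|P\|)>0$ so that $\Phi=c_0\,k*\mu$ is $\ell$-Lipschitz. Since $\Phi$ vanishes for $|e|\ge3/2$, we have $0\le\Phi\le3\ell/2<1$. Off $A$, the function $\Phi$ is $C^2$, and the positivity of $\mu$ gives
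$$\Delta\Phi\ge(K+1)(\Phi+|\nabla\Phi|).\tag{3.4}$$

We claim that $f(Je)\ge\Phi(e)$ for $|e|\le3/2$. Suppose not, and define
$$F(w)=\min_{|e|\le3/2}\big(f(Je+w)-\Phi(e)\big),\qquad w\in Y,\ \|w\|\le\tfrac12.$$
Then $F$ is lower semicontinuous, $F\ge-3\ell/2$, and $F(0)<0$. Ekeland's variational principle [18] gives $w_0$ such that
$$F(w_0)+3\ell\|w_0\|\le F(0),\qquad F(w)\ge F(w_0)-3\ell\|w-w_0\|\quad\text{for all }w.$$
The first inequality yields $\|w_0\|<1/2$.

Let $e_0$ attain the minimum defining $F(w_0)$, and put $y=Je_0+w_0$. Then $0\le f(y)<\Phi(e_0)<1$, so $|e_0|<3/2$. For $(e,w)$ near $(e_0,w_0)$,
$$f(Je+w)\ge f(y)+\Phi(e)-\Phi(e_0)-3\ell\|w-w_0\|.\tag{3.5}$$
It follows that $|\nabla f|(y)\le\ell\|P\|+3\ell(1+\|P\|)<1$. Thus $y$ is low, and $e_0\notin A$ by (i).

By (3.5), $\Phi(e_0+\cdot)$ is a lower test function at $y$, and its gradient has norm less than $1$. Since $\Phi(e_0)>f(y)\ge0$, inequality (3.4) contradicts (ii). This proves the claim.

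Finally, if $|e|\le1/4$, then $A\subset B[e,3/4]$, and so $\Phi(e)\ge c(n,K,\|P\|)\,\mu(A)$. ∎

*Proof of Theorem 3.1.* Let $x\in B(\bar x,2\delta/3)\setminus S$, and put
$$r=d(x)/4,\qquad a=\tau(d(x)/2)^{1/\lambda},\qquad A=G_x.$$
Since $d(x)\le\|x-\bar x\|$, the ball $B[x,2r]$ lies in $B(\bar x,\delta)$. On this ball, $f>0$ and $d(y)\ge d(x)/2\ge r$.

A low point violates (3.1), so by (H) it lies outside $G$ and satisfies (3.2). Both assumptions of Lemma 3.1 therefore hold, and
$$f(x+Je)\ge c\,\tau\,\theta_G(x)\,d(x)^q\qquad\text{for }|e|\le d(x)/16.\tag{3.6}$$
Take $e=0$. ∎

**Remark 3.1.** Suppose that (1.1) holds, that $x+tu\in\Omega$ for small $t>0$, and that the two Dini derivatives are not infinite with the same sign. Then (3.1) holds at $x$. If this is so at every point considered in [1], then (H) holds with $G=X$, and $\theta_X$ is a positive constant.

The proof in [1] treats every tangent direction as feasible, and the statement fails for arbitrary tangent directions. To see this, take
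$$\Omega=\{(s,t)\in\mathbb R^2\mid t\ge s^2\},\qquad h=0,\qquad g(s,t)=s^4+[t-s^2]_+-[s^2-t]_+^{1/2}.$$
Then $S=\{0\}$. At interior points, the derivative of $g$ along $(0,-1)$ is $-1$. At boundary points with $|s|<1$, its derivative along one of the two unit tangents is at most $-1/\sqrt5$. So (1.1) holds with $\lambda=\delta=1$ and $\tau=1/3$. However, $g(s,s^2)=s^4$, which rules out an error bound of order $2$.

**Remark 3.2.** Neither part of (H) can be omitted.

- If $X\setminus(G\cup S)$ accumulates at $\bar x$, then the function $d^q$ can be lowered near a sequence of points of that set. This destroys the error bound and preserves (3.1) on $G$.
- The function $|x|^p$ on $\mathbb R^n$ satisfies (3.2) off the origin, for each $p\ge2$ and a suitable $K$. So (3.2) with an arbitrary constant does not determine the order.

As in [4, 5], the proof of Theorem 3.1 uses (H) only where $f(y)<\tau d(y)^q$, because every low point satisfies this inequality.

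The next corollary replaces capacity by the Hausdorff content $\mathcal H^s_\infty$. For $s<n$ it applies to sets of Lebesgue measure zero.

**Corollary 3.1.** *Suppose that (H) holds, and let $n-1<s\le n$. There is $c=c(n,s,K,\lambda,\|P\|)>0$ such that*
$$c\,\tau\Big(\frac{\mathcal H^s_\infty(G_x)}{d(x)^s}\Big)^{\frac{n-1}s}d(x)^q\le[g(x)-h(x)]_+,\qquad\forall x\in\Omega\cap B\big(\bar x,\tfrac23\delta\big)\setminus S.$$

*Proof.* Assume that the content is positive. Frostman's lemma gives a measure $\mu$ on $G_x$ of mass $m\ge c\,\mathcal H^s_\infty(G_x)$ with $\mu(B(e,r))\le r^s$. Splitting the integral for $R\mu$ at distance $m^{1/s}$ gives $\|R\mu\|_\infty\le C(n,s)\,m^{1-(n-1)/s}$. Hence $\kappa(G_x)\ge c(n,s)\,m^{(n-1)/s}$, and Theorem 3.1 applies. ∎

We turn to necessity. Since (3.2) is an inequality, we need a capacity defined by functions that are only subharmonic off $A$:
$$\kappa^\sharp(A)=\sup\{\langle T,1\rangle\mid T\text{ has compact support},\ T\le0\text{ on }\mathbb R^n\setminus A,\ \|RT\|_\infty\le1\}.$$

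**Theorem 3.2.** *For every compact $A\subset\mathbb R^n$, $\kappa(A)\le\kappa^\sharp(A)\le C\kappa(A)$.*

*Proof.* The first inequality is immediate. We prove the second in three steps.

*Step 1. Let $F$ be compact with $\kappa(F)>0$. Then there are a compact set $F^+\supset F$, finitely many closed balls $B_j$ with $2B_j\subset F^+$, and functions $\chi_j$ adapted to $B_j$, such that $\sum\chi_j\le1$, $\sum\chi_j=1$ near $F$, and*
$$\kappa(F^+)\le C\kappa(F),\qquad\sum_j\kappa(F\cap2B_j)\le C\kappa(F).\tag{3.7}$$

Consider the restrictions to $F$ of the functions $\sum_i\partial_i\Gamma*\sigma_i$, where $\sigma\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ and $\|\sigma\|_1\le\kappa(F)$. They form a convex set whose uniform closure contains the constant $1$. Indeed, otherwise the Hahn–Banach theorem would give a signed measure $\nu$ on $F$ with $\nu(F)>\kappa(F)\|R\nu\|_\infty$, contrary to the definition of $\kappa$. So we can fix such a $\sigma$ with $|R\sigma|\ge1/2$ on $F$.

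Let $t\in(0,1/2)$ be a dimensional constant, chosen below, and put
$$F^+=\{\mathcal M\sigma\ge t\},\qquad U=\{\mathcal M\sigma>t\}\supset F.$$
Lemma 2.2 gives the first inequality in (3.7).

Take a Whitney covering of $U$ by balls $B_j=B[x_j,r_j]$, where $r_j=d(x_j,U^c)/10$ and the balls $4B_j$ have bounded overlap. Take an adapted partition of unity $\chi_j$, and retain the finitely many balls that meet $F$. Each $10B_j$ contains a point where $\mathcal M\sigma\le t$. Therefore
$$\frac1{|2B_j|}\int_{2B_j}|R\sigma|\le Ct,\qquad\int_{B(x_j,\rho)}|\sigma|\le Ct\rho^{n-1}\quad(\rho\ge r_j).\tag{3.8}$$

Let $0\le\eta_j\le1$ be smooth, equal to $1$ on $3B_j$, and supported in $4B_j$. By (3.8), the mean of $|R(\eta_j\sigma)|$ on $2B_j$ is at most $Ct$, and hence so is the mean of $|R((1-\eta_j)\sigma)|$. Summing (3.8) over dyadic annuli shows that the derivative of $R((1-\eta_j)\sigma)$ is bounded by $Ct/r_j$ on $2B_j$. Thus $|R((1-\eta_j)\sigma)|\le Ct$ throughout $2B_j$.

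Fix $t$ so that this last bound is at most $1/4$. Then $|R(\eta_j\sigma)|\ge1/4$ on $F\cap2B_j$, and Lemma 2.2 gives $\kappa(F\cap2B_j)\le C\int_{4B_j}|\sigma|$. Summing over $j$ proves (3.7).

*Step 2. Let $T$ have compact support and $\|RT\|_\infty\le1$. Suppose that, off a compact set $F$, $T$ is a measure of finite total variation $v$. Then*
$$\langle T,1\rangle\le C(\kappa(F)+v).\tag{3.9}$$

Let $T_\varepsilon$ be a mollification of $T$ at scale $\varepsilon$. Let $0\le\eta\le1$ be smooth, equal to $1$ on $F_\varepsilon$, and supported in $F_{2\varepsilon}$. Put
$$\sigma=(1-\eta)T_\varepsilon,\qquad H=\{\mathcal M\sigma\ge1\},\qquad u=\Gamma*(\eta T_\varepsilon).$$
Then $\|\sigma\|_1\le v$, and $\kappa(H)\le Cv$ by Lemma 2.2.

Since $\nabla u=RT_\varepsilon-R\sigma$, the Hardy–Littlewood maximal function $M_0|\nabla u|$ is at most $2$ off $H$. The classical inequality
$$|u(x)-u(y)|\le C|x-y|\big(M_0|\nabla u|(x)+M_0|\nabla u|(y)\big)$$
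(see [19]) shows that $u$ is $C$-Lipschitz on $H^c$. Extend this restriction to a $C$-Lipschitz function $\tilde u$ on $\mathbb R^n$.

The distribution $T'=-\Delta\tilde u$ is supported in $H\cup F_{2\varepsilon}$. Because $u-\tilde u$ has compact support, $RT'=\nabla\tilde u$ and $\langle T',1\rangle=\int\eta T_\varepsilon$. By semiadditivity,
$$\langle T,1\rangle\le v+C\kappa(H\cup F_{2\varepsilon})\le C(v+\kappa(F_{2\varepsilon})).$$
Letting $\varepsilon\to0$ gives (3.9).

*Step 3. Conclusion.* Fix a closed ball $B$ and $\varepsilon>0$, and let
$$\Lambda=\sup\{\kappa^\sharp(A)/\kappa(A_\varepsilon)\mid A\subset B\text{ compact and nonempty}\}.$$
This number is finite. Indeed, $\kappa(A_\varepsilon)\ge c\varepsilon^{n-1}$. Also, if $0\le\chi\le1$ is adapted to $2B$ and equals $1$ near $B$, then every $T$ admissible for $\kappa^\sharp(A)$ satisfies $\langle T,1\rangle\le\langle T,\chi\rangle$, which is bounded by Lemma 2.1. We show that $\Lambda\le C$.

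Fix such $A$ and $T$ with $\langle T,1\rangle>0$, and let $\nu$ be the positive measure $-T$ on $A^c$. Define $F_0=A_\varepsilon$ and $F_{i+1}=F_i^+$. Let $B^i_j$ and $\chi^i_j$ be given by Step 1 for $F_i$. We claim that
$$\langle T,\chi^0_j\rangle\le C(\Lambda+1)\,\kappa(F_0\cap2B^0_j).\tag{3.10}$$
Write $r$ for the radius of $B^0_j$. There are three cases.

- If $A\cap B^0_j=\emptyset$, the left side is nonpositive.
- If $A\cap B^0_j\ne\emptyset$ and $r<\varepsilon$, then $F_0\cap2B^0_j$ contains a ball of radius $r$. The left side is at most $Cr^{n-1}$ by Lemma 2.1.
- If $A\cap B^0_j\ne\emptyset$ and $r\ge\varepsilon$, then Lemma 2.1 bounds the left side by $C\kappa^\sharp(A\cap B^0_j)$. Now use the definition of $\Lambda$ and the inclusion $(A\cap B^0_j)_\varepsilon\subset F_0\cap2B^0_j$.

This proves (3.10). Summing over $j$ and using (3.7), we obtain
$$\nu(F_1^c)\le\Big\langle T,\sum_j\chi^0_j\Big\rangle-\langle T,1\rangle\le C(\Lambda+1)\kappa(F_0).$$
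Hence for each positive integer $N$ there is $i\in\{1,\dots,N\}$ with
$$\nu(F_{i+1}\setminus F_i)\le C(\Lambda+1)\kappa(F_0)/N.$$

For this $i$, apply Lemma 2.1 and Step 2 to $\chi^i_jT$ and the set $F_i\cap B^i_j$. Since $T\le0$ off $A$, we get
$$\begin{aligned}
\langle T,1\rangle&\le\sum_j\langle T,\chi^i_j\rangle\le C\sum_j\Big(\kappa(F_i\cap B^i_j)+\int_{F_i^c}\chi^i_j\,d\nu\Big)\\
&\le C\kappa(F_i)+C\nu(F_{i+1}\setminus F_i)\le\Big(C_1^{N+1}+\frac{C_1(\Lambda+1)}N\Big)\kappa(F_0),
\end{aligned}$$
where $C_1$ depends only on $n$.

Take the supremum over $T$ and $A$, with $N=\lceil2C_1\rceil$. Since $\Lambda<\infty$, it follows that $\Lambda\le2C_1^{N+1}+1$. This bound is independent of $B$ and $\varepsilon$. Letting $\varepsilon\to0$ finishes the proof. ∎

From now on $X=\mathbb R^n$. Fix a nonempty closed set $S$, a point $\bar x\in\operatorname{bdry}(S)$, and $\lambda>0$. Call a closed set $G$ a *test set* if every triple $(\Omega,g,h)$ that has solution set $S$ and satisfies (H) for some $\tau,\delta,K$ has a local error bound of order $q$ at $\bar x$.

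On $D=\mathbb R^n\setminus S$, let $\varrho(x,z)$ be the quasihyperbolic distance [20], that is, the infimum of $\int_\gamma ds/d$ over paths $\gamma$ from $x$ to $z$ in $D$. It satisfies $|x-z|\le(\exp\varrho(x,z)-1)\,d(x)$, and $\varrho(x,z)\le1$ whenever $|x-z|\le d(x)/2$. Put
$$\Theta_L(x)=\sup\{\theta_G(z)\mid\varrho(x,z)\le L\}.$$

**Theorem 3.3.** *A closed set $G\subset\mathbb R^n$ is a test set if and only if there is a positive integer $L$ such that*
$$\liminf_{x\to\bar x,\ x\notin S}\Theta_L(x)>0.\tag{3.11}$$
*In particular, the class of test sets does not depend on $\lambda$. If (3.11) fails for every $L$, there is a counterexample with $\Omega=\mathbb R^n$, $h=0$, $g$ locally Lipschitz, $\tau=1$, and $K=K(n,\lambda)$.*

*Proof. Sufficiency.* Assume (3.11) and (H). There is $\theta>0$ such that each $x\in D$ near $\bar x$ admits a point $z$ with $\varrho(x,z)\le L$ and $\theta_G(z)\ge\theta$. Subdividing a path of quasihyperbolic length at most $L+1$ gives points
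$$x=z_0,\dots,z_m=z,\qquad m=20(L+1),\qquad|z_{i+1}-z_i|\le d(z_i)/16.$$
If $x$ is close enough to $\bar x$, all these points lie in $B(\bar x,2\delta/3)$.

We show by downward induction that $f\ge c_i\,d(z_i)^q$ on $B[z_i,d(z_i)/16]$, with $c_i>0$ independent of $x$. For $i=m$ this is (3.6). Suppose that it holds for $i+1$. Apply Lemma 3.1 at $z_i$ with
$$r=\frac{d(z_i)}4,\qquad A=B\Big[z_{i+1}-z_i,\frac{d(z_i)}{20}\Big],\qquad a=\min\Big\{\tau\Big(\frac{d(z_i)}2\Big)^{1/\lambda},\ \frac{c_{i+1}d(z_{i+1})^q}r\Big\}.$$
We have $A\subset B[0,r/2]$. Since $d(z_{i+1})\ge15d(z_i)/16$, we also have $z_i+A\subset B[z_{i+1},d(z_{i+1})/16]$. So $f\ge ar$ on $z_i+A$, which gives (i). Assumption (ii) follows from (H), as in the proof of Theorem 3.1. The lemma yields the assertion for $i$, and the case $i=0$ is the error bound.

*Necessity.* Suppose that (3.11) fails for every $L$. In this part, constants may also depend on $\lambda$.

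*Step 1. We enlarge $G$ slightly.* Take a Whitney covering of $D$ by balls $B_j=B[z_j,d(z_j)/100]$ such that each $B[x,d(x)/8]$, $x\in D$, meets at most $C$ of the balls $2B_j$. By semiadditivity and outer regularity, $(G\cap B_j)\cup\{z_j\}$ has a compact neighborhood $A_j\subset2B_j$ with
$$\kappa(A_j)\le C\kappa(G\cap B_j)+d(z_j)^n.$$
The set $G'=\bigcup_jA_j$ is closed in $D$, and its interior contains $G\cap D$ and every $z_j$. If $2B_j$ meets $B[x,d(x)/8]$, then $|z_j-x|\le d(x)/4$. Semiadditivity therefore gives
$$\theta_{G'}(x)\le C\big(\Theta_1(x)+d(x)\big),\qquad x\in D.\tag{3.12}$$

*Step 2. We construct $f$.* Let $K\ge1$; its value is fixed in Step 3. Let $\mathcal P$ consist of the locally Lipschitz functions $\varphi\ge0$ on $\mathbb R^n$ such that
$$\varphi=0\text{ on }S,\qquad|\nabla\varphi|\le d^{1/\lambda}\text{ a.e.},\qquad\Delta\varphi\ge K\varphi/d^2\text{ on }D\setminus G',$$
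the last inequality being understood in the sense of distributions.

Every $\varphi\in\mathcal P$ satisfies $\varphi\le d^q/q$. The family contains $0$, is locally equi-Lipschitz, and is closed under finite maxima and locally uniform limits. Hence $f=\sup\mathcal P$ belongs to $\mathcal P$. It has three further properties.

(a) *If $y\in\operatorname{int}G'$, then $|\nabla f|(y)\ge d(y)^{1/\lambda}$.* Otherwise choose $s$ with $|\nabla f|(y)<s<d(y)^{1/\lambda}$. Take a small ball $B[y,\rho]\subset G'$ on which $s<d^{1/\lambda}$ and on whose boundary $f>f(y)-s\rho$. Inside this ball, replace $f$ by
$$\max\{f,\ f(y)+\eta-s|\cdot-y|\}.$$
For small $\eta>0$, the result belongs to $\mathcal P$ and exceeds $f$ at $y$, a contradiction.

(b) *If $\psi$ is a lower test function at $y\in D$ with $|\nabla\psi(0)|<d(y)^{1/\lambda}$, then $\Delta\psi(0)\le Kf(y)/d(y)^2$.* Suppose not, and normalize $\psi(0)=f(y)$. Choose $\gamma>0$ small, then $\rho>0$ small, and then $0<\eta<\gamma\rho^2$. The function
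$$\tilde\psi(z)=\psi(z-y)+\eta-\gamma|z-y|^2$$
satisfies $|\nabla\tilde\psi|<d^{1/\lambda}$ and $\Delta\tilde\psi>K\tilde\psi/d^2$ on $B[y,\rho]\subset D$. It lies below $f$ near the boundary of this ball. Replacing $f$ by $\max\{f,\tilde\psi\}$ in the ball again contradicts maximality.

(c) *$f>0$ on $D$.* For $x\in D$, the ball $B(x,d(x)/8)$ contains some $z_j$. Hence it contains a closed ball $x+A\subset\operatorname{int}G'$ of positive radius. By (a) and (b), Lemma 3.1 applies with $r=d(x)/4$ and $a=(d(x)/2)^{1/\lambda}$, and it gives $f(x)>0$.

Thus $(\mathbb R^n,f,0)$ has solution set $S$ and satisfies (H) for $G$, with $\tau=1$.

*Step 3. The error bound fails.* Put
$$I(x)=d(x)^{-q-n}\int_{B(x,d(x)/16)}f,\qquad x\in D.$$
Then $I\le C$. Fix $\chi$ adapted to $B[0,1/8]$ with $\chi=1$ on $B(0,1/16)$.

For $x\in D$, let $u(e)=f(x+d(x)e)/d(x)^q$. On $B(0,1/8)$, both $u$ and $|\nabla u|$ are bounded independently of $K$, and $\Delta u\ge Ku/2$ off $G'_x$. So the distribution
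$$T=\chi\,(Ku/2-\Delta u)$$
is nonpositive off $G'_x$, and $\|RT\|_\infty\le CK$ by Lemma 2.1. Theorem 3.2 gives
$$\frac K2\int\chi u-\int u\,\Delta\chi=\langle T,1\rangle\le CK\,\theta_{G'}(x).$$
Here and in the two preceding sentences, $G'_x$ is rescaled by $1/d(x)$, so that its capacity is $\theta_{G'}(x)$.

The ball $B(x,d(x)/8)$ is covered by at most $C$ balls $B(z,d(z)/16)$ with centers in it. Therefore
$$I(x)\le\frac{C_2}K\sup_{\varrho(x,z)\le1}I(z)+C\theta_{G'}(x),$$
where $C_2=C_2(n,\lambda)\ge1$ is independent of $K$. Fix $K=2C_2$. Iterating $L$ times and using (3.12), we obtain
$$I(x)\le C\big(2^{-L}+\Theta_L(x)+\exp(L)\,d(x)\big).$$
Since (3.11) fails for every $L$, it follows that $\liminf_{x\to\bar x,\,x\in D}I(x)=0$. A local error bound of order $q$ would keep $I$ bounded away from zero near $\bar x$. Hence $G$ is not a test set. ∎

For sets of finite $(n-1)$-dimensional measure, the criterion can be expressed through rectifiability.

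**Corollary 3.2.** (i) *If $G\setminus S$ is purely $(n-1)$-unrectifiable and has locally finite $\mathcal H^{n-1}$ measure in $D$, then $G$ is not a test set.*

(ii) *Let $S=\{0\}$, let $A\subset\mathbb R^n\setminus\{0\}$ be compact, and let $G=\{0\}\cup\bigcup_{j\ge0}2^{-j}A$. Then $G$ is a test set if and only if $\kappa(A)>0$. If $\mathcal H^{n-1}(A)<\infty$, this holds if and only if $A$ is not purely $(n-1)$-unrectifiable.*

*Proof.* In (i), Fact C gives $\theta_G\equiv0$, so Theorem 3.3 applies.

In (ii), if $\kappa(A)=0$, then $\theta_G\equiv0$ by semiadditivity. If $\kappa(A)>0$, semiadditivity gives $z\ne0$ with $\kappa(A\cap B[z,|z|/8])>0$. By homogeneity, $\inf_j\theta_G(2^{-j}z)>0$. Every small $x\neq0$ lies within quasihyperbolic distance $\pi+\log2$ of some $2^{-j}z$, so (3.11) holds. The last assertion is Fact C. ∎

The following example shows that (H) allows local minimizers outside $S$.

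**Example 3.1.** Let $X=\Omega=\mathbb R^2$. In polar coordinates, define
$$f=r^4\big(2+\sin^2(\vartheta/2)\sin(20\log r)\big),\qquad f(0)=0.$$
Then $S=\{0\}$, $f\in C^2$, and $|\nabla^2f|\le Cr^2$. For large $M$, both $h=M|x|^4$ and $g=f+h$ are convex.

Let $G$ be the ray $\vartheta=0$. On $G$, inequality (3.1) holds with $\lambda=1/3$ and $\tau=8$. Inequality (3.2) holds off the origin, since $\Delta f\le Cr^2\le Cf/r^2$. The ray contains the dyadic dilates of a segment, so it is a test set by Corollary 3.2. This gives an error bound of order $4$, which is the exact order.

Now consider the ray $\vartheta=\pi$, and write $s=20\log r$. There
$$\partial_rf=r^3(8+4\sin s+20\cos s).$$
This derivative changes sign from negative to positive along a sequence of radii tending to $0$, and $\sin s<0$ at each of them. These points are strict local minimizers of $f$ outside $S$. Consequently, (1.1) fails in every neighborhood of $0$, for all $\tau$ and $\lambda$. So does any condition that requires first- or second-order descent at every point outside $S$.

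## 4 Conclusion

Under the one-sided bound (3.2) at points without descent, the descent hypothesis of [1] is needed only on a set of positive capacity density, and the order $(1+\lambda)/\lambda$ is preserved. In $\mathbb R^n$, condition (3.11) describes exactly the closed sets that suffice. The constant in Theorem 3.1 is not optimized; when descent holds everywhere, the sharp estimates of [2, 3] should be used. In infinite dimensions we have proved sufficiency only.
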